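# A Short Proof that the Transferred Contamination Factor Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector needs a threshold to turn its scores into decisions, and this threshold is usually derived from the contamination factor, the fraction of anomalies in the data. The TRADE method of Perini, Vercruyssen, and Davis transfers this fraction from a source domain to an unlabeled target domain by matching the shapes of truncated score distributions. Their main theorem states that the estimated threshold and the expected estimate of the contamination factor converge to the true values. Its proof rests on six supporting theorems. This paper gives a short, self-contained proof that bounds the objective at a single threshold and then works only with cumulative distribution functions. The proof also exposes an exception that the printed statement omits. For positive continuous densities, the theorem is false when the normal scores are exactly uniform, and we prove it in every other case.

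## Introduction

Unsupervised anomaly detectors rank examples by a score. To decide which examples to flag, one commonly picks the threshold that is exceeded by a prescribed fraction of the scores, the *contamination factor*. Measuring this fraction requires labels, which are expensive when many related machines or sites are monitored. Perini, Vercruyssen, and Davis (2022), henceforth PVD, address this with TRADE. The method truncates and rescales the target score distribution, choosing the truncation point that best matches the normal source scores in Kullback-Leibler (KL) divergence. Their Theorem 3 says that this recovers the right answer in the limit.

However, their argument follows the entire optimization problem to the limit. It establishes uniqueness of the solution (their Theorems 4 and 5), and then moves a limit through the truncation (Theorem 6), the divergence (Theorem 7), and the arg min (Theorems 8 and 9).

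This paper shows that the objective never needs to be taken to the limit. First, we compare the estimated threshold with the true one, which shows that the optimal divergence tends to zero. Then, we deduce that every limit point of the estimates gives the same truncated shape as the true threshold. Finally, we observe that two different thresholds give the same shape only if that shape is uniform. We show by counterexample that the uniform case must be excluded, so this exclusion is a necessary correction to the statement.

## Related Work

A first line of work estimates the contamination factor. The method, the model, and the convergence statement studied here are due to PVD, and theirs is the only earlier proof that we know of. Their online appendix was not available to us, so we describe its theorems by the roles they play in the published proof outline. We use none of them. Perini, Bürkner, and Klami (2023) later proposed a Bayesian estimator, which needs no source domain and is not covered by this theorem.

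A second line of work studies the consistency of estimators defined by optimization. Combining compactness with identifiability goes back to Wald (1949), and Beran (1977) does so for minimum distance estimation. The usual textbook route requires uniform convergence of the objective (van der Vaart 1998, Theorem 5.7). We instead borrow the device of comparing the optimizer with the true parameter to bound a distance between distributions, as in van de Geer (1993).

A third line of work concerns distributions that are invariant under truncation. The equation $F(ry)=cF(y)$ in our proof is a multiplicative lack-of-memory property. Such equations are classical, as is solving them by iteration (Marsaglia and Tubilla 1975; Dimitrov and von Collani 1995). Our contribution is to combine these standard ideas into a direct proof for TRADE and to identify the exceptional case.

## Preliminaries

We use the model of PVD. The random variables $S$, $T$, and $T_m$ are the anomaly scores in the source domain, in the target domain, and in a possibly biased target sample of size $m$. They have deterministic, positive densities $s$, $t$, and $t_m$ on $[0,1]$. We write $F$ and $F_m$ for the cumulative distribution functions (CDFs) of $T$ and $T_m$. The true thresholds $\lambda^S,\lambda^T\in(0,1]$ and the contamination factors are related by
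$$\gamma^S=\mathbb P(S\ge\lambda^S),\qquad \gamma^T=\mathbb P(T\ge\lambda^T)=1-F(\lambda^T).$$

Let $X$ and $Y$ have positive densities $p,q$ on $[0,1]$ and CDFs $P,Q$. Their divergence is $KL(X\,\|\,Y)=\int_0^1p\log(p/q)$. We need a standard weak form of Pinsker's inequality (see Gibbs and Su 2002):
$$\big(P(x)-Q(x)\big)^2\le KL(X\,\|\,Y)\qquad\text{for all }x\in[0,1].\tag{1}$$
For completeness, $\log u\le u-1$ at $u=\sqrt{q/p}$ gives $KL(X\,\|\,Y)\ge 2-2\int\sqrt{pq}=\int(\sqrt p-\sqrt q)^2$. The Cauchy-Schwarz inequality then gives
$$4\big(P(x)-Q(x)\big)^2\le\Big(\int|p-q|\Big)^2\le\int(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le4\,KL(X\,\|\,Y).$$

## The Shape Similarity Estimator

TRADE compares distributions after discarding the scores above a threshold and stretching the rest to $[0,1]$.

**Definition 1** (PVD). Let $X$ have positive density $p$ and CDF $P$. For $\lambda\in(0,1]$, the *$\lambda$cut* $X^\lambda$ is a random variable on $[0,1]$ with density $p^\lambda(x)=\lambda p(\lambda x)/P(\lambda)$. Its CDF is therefore $P(\lambda x)/P(\lambda)$.

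For a fixed small $\delta>0$, the estimated target threshold is a solution
$$\lambda_m^T\in\operatorname*{arg\,min}_{\lambda\in[\delta,1]}KL\big(S^{\lambda^S}\,\|\,T_m^\lambda\big).\tag{2}$$
The detector $h$ assigns scores $h(x_1),\dots,h(x_m)$ to the target examples, each distributed as $T_m$. The estimated contamination factor is
$$\hat\gamma_m^T=\frac1m\sum_{i=1}^m\mathbf 1\{h(x_i)\ge\lambda_m^T\}.\tag{3}$$

## Theoretical Convergence Analysis

We keep the two assumptions of PVD.

**Assumption 1.** The source distribution is known exactly, and $t_m\to t$ uniformly on $[0,1]$.

**Assumption 2.** The normal scores have the same shape in both domains: $KL(S^{\lambda^S}\,\|\,T^{\lambda^T})=0$. By Eq. 1, $S^{\lambda^S}$ and $T^{\lambda^T}$ then have the same law.

PVD call densities "distributions". They define the divergence for continuous ones and require positive ones in their theorem, so we take $t$ to be positive and continuous on $[0,1]$. Corollary 2 covers the reading in which $t$ need not be continuous. For their requirement that $\delta$ be small enough, $\delta\le\lambda^T$ suffices.

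Our **main result** is their Theorem 3, with its exceptional case made explicit.

**Theorem 1.** *Let $s,t,t_m$ be positive densities on $[0,1]$ that satisfy Assumptions 1 and 2, with $t$ continuous. Let $0<\delta\le\lambda^T$, and let $\lambda_m^T$ be any solution of Eq. 2. Unless $S^{\lambda^S}$ is uniform on $[0,1]$,*
$$\lim_{m\to\infty}\lambda_m^T=\lambda^T\qquad\text{and}\qquad\lim_{m\to\infty}\mathbb E[\hat\gamma_m^T]=\gamma^T.$$

*Proof.* **(i) The optimal divergence tends to zero.** Since $t$ is bounded away from zero, $\varepsilon_m:=\sup_{[0,\lambda^T]}|t_m/t-1|\to0$. Once $\varepsilon_m<1$, every $x\in[0,1]$ satisfies
$$\frac{t^{\lambda^T}(x)}{t_m^{\lambda^T}(x)}=\frac{t(\lambda^Tx)}{t_m(\lambda^Tx)}\cdot\frac{F_m(\lambda^T)}{F(\lambda^T)}\le\frac{1+\varepsilon_m}{1-\varepsilon_m}.$$
By Assumption 2 we may replace $S^{\lambda^S}$ with $T^{\lambda^T}$ in Eq. 2. As $\lambda^T$ is a feasible choice there,
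$$KL\big(T^{\lambda^T}\,\|\,T_m^{\lambda_m^T}\big)\le KL\big(T^{\lambda^T}\,\|\,T_m^{\lambda^T}\big)\le\log\frac{1+\varepsilon_m}{1-\varepsilon_m}\longrightarrow0.$$

**(ii) Every limit point gives the right shape.** Suppose that $\lambda_m^T\to\mu\in[\delta,1]$ along a subsequence. By (i) and Eq. 1, the CDF $F_m(\lambda_m^Tx)/F_m(\lambda_m^T)$ tends to $F(\lambda^Tx)/F(\lambda^T)$. Also, $F$ is continuous and $\sup|F_m-F|\le\sup|t_m-t|\to0$. Taking the limit along the subsequence therefore gives
$$\frac{F(\mu x)}{F(\mu)}=\frac{F(\lambda^Tx)}{F(\lambda^T)}\qquad\text{for all }x\in[0,1].\tag{4}$$

**(iii) The shape determines the threshold.** Suppose that $\mu\ne\lambda^T$, and call these two numbers $a<b$. With $r=a/b<1$ and $c=F(a)/F(b)$, Eq. 4 says that $F(ry)=cF(y)$ on $[0,b]$. Hence $F(r^ny)=c^nF(y)$ on $[0,b]$ for all $n$. Since $F(y)/y\to t(0)>0$ as $y\downarrow0$, we get for every $x\in(0,1]$
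$$\frac{F(\lambda^Tx)}{F(\lambda^T)}=\frac{F(r^n\lambda^Tx)}{F(r^n\lambda^T)}\xrightarrow[n\to\infty]{}x.$$
This makes $T^{\lambda^T}$, and so $S^{\lambda^S}$, uniform, which is excluded. Thus $\lambda^T$ is the only limit point of the bounded sequence $(\lambda_m^T)$, and $\lambda_m^T\to\lambda^T$.

Finally, taking expectations in Eq. 3 and using again that $F_m$ converges uniformly to the continuous function $F$,
$$\mathbb E[\hat\gamma_m^T]=1-F_m(\lambda_m^T)\longrightarrow1-F(\lambda^T)=\gamma^T.\qquad\square$$

The same proof handles discontinuous densities. In that setting, the uniqueness asserted in the first step of PVD's proof is exactly the condition needed.

**Corollary 2.** *Let $s,t$ be positive densities that satisfy Assumption 2, with $t$ bounded away from zero on $[0,\lambda^T]$ but not necessarily continuous. Let $0<\delta\le\lambda^T$. The following are equivalent:*

*(a) Both limits in Theorem 1 hold for all positive densities $t_m$ satisfying Assumption 1 and all solutions of Eq. 2.*

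*(b) The only $\lambda\in[\delta,1]$ with $KL(S^{\lambda^S}\,\|\,T^\lambda)=0$ is $\lambda^T$.*

*Proof.* Assume (b). Steps (i) and (ii) apply unchanged, and Eq. 4 says that $T^\mu$ has the law of $S^{\lambda^S}$. So every limit point $\mu$ equals $\lambda^T$, and both limits follow as before. If (b) fails at some $\mu\ne\lambda^T$, then $t_m=t$ and $\lambda_m^T=\mu$ violate (a). $\square$

## Counterexamples

Two questions remain about the hypotheses:

**Q1.** Is it necessary to exclude uniform normal scores?

**Q2.** Without continuity, can pointwise positivity replace the lower bound on $t$?

**Q1. Uniform normal scores.** The exclusion is necessary for every such target density. Neither shrinking $\delta$ nor breaking ties in Eq. 2 removes the problem.

**Proposition 3.** *Let $s,t$ be positive densities that satisfy Assumption 2, with $t$ continuous and $S^{\lambda^S}$ uniform. For each $a\in(0,\lambda^T)$, there are positive continuous densities $t_m\to t$ uniformly such that, for every $\delta\in(0,a]$, the solution set of Eq. 2 is $[\delta,a]$. Both limits in Theorem 1 then fail.*

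*Proof.* By Assumption 2, $t$ is constant on $[0,\lambda^T]$. Put
$$t_m(x)=c_m\Big(t(x)+\tfrac1m\max\{x-a,0\}\Big),$$
where $c_m\to1$ is the normalizing constant. Then $t_m\to t$ uniformly. The objective in Eq. 2 vanishes exactly when $t_m$ is constant on $[0,\lambda]$, that is, when $\lambda\le a$. Hence $\lambda_m^T\le a<\lambda^T$, and $\mathbb E[\hat\gamma_m^T]\ge1-F_m(a)\to1-F(a)>\gamma^T$. $\square$

For instance, take $s=t=1$, $\lambda^S=\lambda^T=0.9$, and $a=1/2$. All the printed hypotheses of PVD's Theorem 3 hold, yet $\gamma^T=0.1$ and $\liminf_m\mathbb E[\hat\gamma_m^T]\ge1/2$. For $\delta=a$, Eq. 2 even has a unique solution.

**Q2. Densities with no lower bound.** Pointwise positivity is not enough. Take $\lambda^S=\lambda^T=3/4$ and any $\delta\in(0,1/2)$. For $x\ne1/2$, put
$$s(x)=t(x)=4\big|x-\tfrac12\big|,\qquad t_m(x)=c_m\,t(x)\exp\Big(-\frac1{m(x-1/2)^2}\Big),$$
where $c_m$ normalizes. Give all these densities the value $1$ at $x=1/2$, so that they are positive. Since $4|u|\big(1-e^{-1/(mu^2)}\big)\le4/\sqrt m$, we have $c_m\to1$ and $t_m\to t$ uniformly. Condition (b) holds, because $t^\lambda(x)\to0$ as $x\to2/3$ only for $\lambda=3/4$.

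The objective in Eq. 2 is the sum of terms that are bounded for $\lambda\in[\delta,1]$ and
$$\frac1m\int_0^1\frac{s^{3/4}(x)}{(\lambda x-1/2)^2}\,dx,$$
where the cut density $s^{3/4}(x)$ is almost everywhere a positive multiple of $|x-2/3|$. The objective is thus continuous on $[\delta,1/2)$, tends to infinity as $\lambda\uparrow1/2$, and is infinite on $[1/2,1]$. So solutions exist, and all of them lie below $1/2<\lambda^T$.

## Discussion and Conclusion

We proved the convergence of TRADE from one bound on a density ratio, an elementary inequality, and a scaling identity. The divergence is bounded only at the true threshold, and all later limits concern values of CDFs. This removes the need to prove convergence of the $\lambda$cut densities for general $\lambda$, to exchange a limit with the KL integral or the arg min, or to apply dominated convergence. Uniqueness reduces to the iteration in step (iii), which also locates the case where it fails.

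**Benefits and limitations.** The proof needs no continuity of $s$ or $t_m$, no uniqueness in Eq. 2, and no independence among the target examples. It also covers inexact solvers, since step (i) only needs the objective at $\lambda_m^T$ to exceed its value at $\lambda^T$ by at most $o(1)$. Like the original theorem, it treats $t_m$ as a deterministic sequence and assumes that the limiting shapes match exactly. It does not address the error from estimating $t_m$ on the same scores that are thresholded.
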